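# Multiple Causes with Overlapping Confounders: An Exact Graphical Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Blei (2019b) identify the effects of multiple causes by using some causes as proxies for a hidden confounder. They merge all multi-cause confounders into one, exclude arrows among the causes, and require single-cause confounders to be observed. We remove these three restrictions for confounders with finitely many states and nonparametric mechanisms. Our main theorem applies to any acyclic graph with any number of independent hidden confounders, whose sets of children may overlap or be nested. It gives a necessary and sufficient graphical criterion for generic identification, whatever the numbers of hidden states, of every intervention distribution from the data recorded up to the time of its outcome. The confounders themselves need not be identified. For continuous variables, the data also determine the graph among those meeting the criterion, including which variables each confounder affects. On the graphs of Wang and Blei, we determine exactly which subsets of causes have identifiable effects.

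## 1 Introduction

An observational study with many causes rarely has just one hidden confounder. It has several, and each reaches a different part of the system.

Suppose we study how prescriptions affect blood pressure. Unrecorded frailty influences one group of drugs. An undiagnosed kidney condition influences a second group, which overlaps the first. The habits of the physician influence a third. Some drugs are prescribed because of earlier drugs. A drug with no effect on blood pressure might serve as a negative control, but it may have its own unrecorded indication, which does affect blood pressure.

Wang and Blei (2019b) showed that the multiplicity of causes helps in such problems, because some causes can act as proxies when we intervene on others. To handle several confounders, they bundle them into one variable and assume that two blocks of causes satisfy completeness conditions for the whole bundle. This discards the information about which confounder affects which cause. It does not cover the prescription example, and they leave other graphs as an open problem.

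Which graphs allow the observed variables to deconfound one another? How many causes must a confounder affect? When does an unobserved single-cause confounder matter? Must the analyst know the graph? We answer these questions when the hidden variables are categorical and the observed variables are continuous or have many values.

We begin with the graphs of Wang and Blei and characterize the subsets of causes whose effects are identifiable (Theorem 1). We then turn to arbitrary graphs. Our main result is a necessary and sufficient condition for identifying all effects without using measurements taken after the outcome (Theorem 2). Finally, we show that the graph need not be supplied (Theorem 3).

**Contributions.** To our knowledge, Theorem 2 is the first exact identification criterion that allows both an arbitrary graph among the observed variables and an arbitrary pattern of overlap among finite-state confounders. It identifies effects along confounded arrows, where the do-calculus fails. It shows that confounders cannot be checked one at a time, since two harmless confounders can be harmful together. It also shows that two null causes can suffice even if *neither* is a valid negative control for the shared confounder. Identification is global: a generic true model is compared with every model of the same size.

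**Related work.** For unrestricted hidden variables, identification is characterized by the algorithm of Tian and Pearl (2002), proved complete by Shpitser and Pearl (2006). D'Amour (2019) and Ogburn et al. (2019) showed that multiple causes alone do not overcome these limits.

Proxy methods go further by assuming rank or completeness conditions (Kuroki and Pearl, 2014; Miao et al., 2018; Shpitser et al., 2023). The closest multi-cause result is that of Miao et al. (2023). They assume that the joint law of causes and confounder is identified up to relabeling, and they need an auxiliary variable or a majority of null causes. The relabeling assumption fails in many of our graphs, and we need no majority. Their results allow continuous confounders, and ours do not.

A second line of work builds on the uniqueness of finite mixtures (Kruskal, 1977; Allman et al., 2009). It treats one hidden class shared by the observed variables (Allman et al., 2015; Gordon et al., 2023; Mazaheri et al., 2023; Saha et al., 2026). Zhang et al. (2026) treat several discrete hidden variables in a measurement model. Several of these results allow binary observations, so ours do not subsume them. Detecting arrows by rank, the first step of Theorem 3, appears in Sgouritsa et al. (2013) and Zjawin et al. (2021).

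Our proof borrows an idea from the fundamental theorem of tensor networks (Molnar et al., 2018): an operation on a hidden link can be carried out at either of its ends, and comparing the two descriptions determines it. That theorem concerns pairwise links, with each observed index belonging to one tensor. Here a confounder has any number of children, and an observed variable also enters the mechanisms of its children.

## 2 Multiple causes with overlapping confounding

The observed variables $V_1,\dots,V_n$ are listed in time order. Node $j$ has observed parents $\mathrm{pa}(j)\subseteq\{1,\dots,j-1\}$ and *family* $F_j=\mathrm{pa}(j)\cup\{j\}$. Each $V_j$ takes values in a finite set or in $[0,1]$.

The hidden variables $U_l$ are independent and have no parents. The variable $U_l$ has children $\mathrm{ch}(l)$ and cardinality $k_l\ge1$, where $k_l=1$ means that it is absent. We write $L(j)$ for the hidden parents of $j$.

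A *model* consists of positive priors $\pi(u)=\prod_l\pi_l(u_l)$ and positive continuous conditional densities $p_j=p_j(v_j\mid v_{\mathrm{pa}(j)},u_{L(j)})$, called *mechanisms*. Its intervention distributions are

$$P(v_{-\mathcal C}\mid \mathrm{do}(v_{\mathcal C}))=\sum_u\pi(u)\prod_{j\notin\mathcal C}p_j. \tag{1}$$

A quantity is *identified* at a model if it has the same value in every model with the same graph and cardinalities that reproduces the data distribution.

Let $k\ge1$ bound the cardinalities, let $d\ge1$ bound the number of hidden parents of a node, and put $N=(2k)^{4d}$. An observed variable is *rich* if it is continuous or has more than $N$ values. We have not optimized $N$, which does not depend on $n$.

The *test points* are all values of a finite variable and the rational values of a continuous one. A *grid* is a product of finite sets of test points, each a proper subset of its state space. The values of the mechanisms on a grid range over an open set. A property holds *generically* if it holds off the zero sets of countably many nonzero polynomials, each in the priors and the values on one grid. For finite variables this excludes a Lebesgue-null set. For continuous variables it excludes a meager set in the uniform topology.

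### 2.1 Causal identification

A *multi-cause graph* has causes $A_1,\dots,A_m$, with no arrows among them, and an outcome $Y$ with at least two values. A cause is *active* if it is a parent of $Y$, and *null* otherwise. A hidden parent of a cause is a *confounder* if it is also a parent of $Y$, and a *cause covariate* otherwise. These are the general graphs of Wang and Blei, after conditioning on their observed confounders.

**Assumption 1.** No null cause has a single-cause confounder.

Active causes may have unobserved single-cause confounders. Section 3 drops the assumption altogether.

Call a hidden variable *anchored* if it has a null child. Join two active causes if they share an unanchored hidden parent, and call the connected components *clusters*. A cluster is *exposed* if one of its causes has a confounder that is unanchored or affects exactly two causes.

**Theorem 1 (Causal identification under overlapping confounding).** *Consider a multi-cause graph satisfying Assumption 1 and a set $\mathcal C$ of causes. The following are equivalent.*

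1. *$\mathcal C$ contains no cause from an exposed cluster.*
2. *For all cardinalities, all rich causes, generic priors and cause mechanisms, and every outcome mechanism, $P(y\mid\mathrm{do}(a_{\mathcal C}))$ is identified from $P(a,y)$.*

*Under these conditions it is also identified from $P(a)$ and $P(a,y\mid S=1)$, if the selection probability $P(S=1\mid u)$ is positive and depends only on anchored hidden variables with at least three causes.*

*Proof sketch.* The null causes let us condition on the anchored variables that reach unexposed clusters. The mechanisms of those clusters then factor out, in the same way for every model that fits. In an exposed cluster, ambiguity about the confounder travels along the unanchored links to every cause. The full proof is in Appendix D. ∎

So affecting two causes is not enough to make a confounder harmless. Affecting three, one of them null, is enough. The set $\mathcal C$ may contain all the causes, and the outcome may be binary.

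## 3 Multiple causes on arbitrary causal graphs

We now allow any arrows among the observed variables and any sets of children for the hidden ones. Every variable may be both a cause and an outcome.

### 3.1 Causal identification

A model is *sequentially identified* if, for every $t$, all intervention distributions of $V_1,\dots,V_t$ are identified from the law of $V_1,\dots,V_t$. In particular, every distribution (1) is identified from the full data.

Say that node $t$ *covers* node $j$ if $F_j\subseteq\mathrm{pa}(t)$. The mechanism of $t$ then sees every observed argument of the mechanism of $j$.

**Assumption 2 (Witness criterion).** For every node $t$ and every hidden parent of $t$, the set $D$ of that parent's children before $t$ satisfies the following.

1. If $|D|=1$, its member is not a parent of $t$.
2. If $|D|=2$, then $t$ covers neither member.
3. If $|D|\ge3$, then $t$ does not cover every member.
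4. If $|D|\ge3$, and $i\in D$ is the only earlier child of another hidden parent of $t$, then some member of $D\setminus\{i\}$ is covered by neither $t$ nor $i$.

An uncovered child is a witness. It carries information about the confounder that the mechanism of $t$ cannot imitate. A witness may itself affect $t$, provided that one of its parents is not a parent of $t$. The criterion can be checked in polynomial time.

**Theorem 2 (Causal identification on arbitrary graphs).** *The following are equivalent.*

1. *The graph satisfies Assumption 2.*
2. *For all cardinalities and all rich state spaces, the generic model is sequentially identified.*

*If Assumption 2 fails, there are cardinalities in $\{1,2\}$ and rich finite state spaces for which the generic model is not sequentially identified.*

*Proof sketch.* We compare the true model with any other model that fits, adding the hidden arrows in a carefully chosen order. At every stage the two models differ by one linear change of coordinates at each node. These changes may depend on the node's parents, but they cancel in (1). Extending them to the next group of arrows reduces to a linear system, whose generic rank we compute at one explicit point. For necessity, each clause has its own family of counterexamples. The full proof is in Appendices A–C. ∎

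We give three illustrations.

**Every arrow can be confounded.** Take the arrows $A_1\to A_4$ and $A_2,A_3,A_4\to Y$. Let $U_1$ affect $A_1,A_2,A_3,A_4$, and let $U_2$ affect $A_2,A_3,A_4,Y$. Every cause influences the outcome, and the two ends of every observed arrow share a hidden parent. Assumption 2 holds, so all effects are generically identified. If instead every hidden variable has just two children, the criterion reduces to the bow-free condition that Brito and Pearl (2002) found for linear models. Confounders with more children are what make confounded arrows identifiable here.

**Confounders interact.** Let $U$ affect $A_1,A_2,A_3,Y$, where only $A_3$ is null, and let $U'$ affect $A_3$ and $Y$. Either confounder alone satisfies the criterion. Together they violate clause 4.

**Invalid negative controls can suffice.** In a multi-cause graph, the criterion says two things. Each confounder with at most two causes must affect only null causes. Each other confounder must have two null causes, or one null cause with no single-cause confounder. Thus two null causes are enough even if both are privately confounded with the outcome. In these graphs the criterion can fail only at the last node, so it is also necessary for identification from the full data.

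### 3.2 The deconfounder with an unknown graph

The deconfounder (Wang and Blei, 2019a) fits a latent variable model and computes interventions in the fitted model. Theorem 2 shows that, on a known graph, any exact fit is correct. Wang and Blei also hoped to avoid specifying which causes are null. We now show that only the time order has to be specified.

Call a model *regular* if its graph satisfies Assumption 2 and it satisfies the rank conditions (R1)–(R3) of Appendix B. These conditions hold generically for every such graph and all cardinalities.

**Theorem 3 (Correctness of the deconfounder with an unknown graph).** *Let the observed variables be continuous. Consider two regular models with the same time order, with possibly different graphs and cardinalities, and with all $k_l\ge2$. If they have the same observational distribution, then they have*

1. *the same arrows among the observed variables;*
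2. *the same value of $\prod_{l:\mathrm{ch}(l)=C}k_l$ for every set $C$ of at least two nodes;*
3. *the same intervention distributions.*

*Proof sketch.* An observed arrow creates dependence of infinite rank, whereas hidden variables create dependence of finite rank. This determines the arrows. The induction for Theorem 2 then matches the hidden variables one set of children at a time. The full proof is in Appendix B. ∎

The second conclusion recovers the hidden graph up to merging variables with the same children and absorbing variables with one child. The first recovers the null causes, even when they are a small minority.

## 4 Discussion

The pattern of overlap among confounders determines when multiple causes identify their own effects. For finite-state confounders, the witness criterion describes that pattern exactly.

The results concern population distributions, and estimation may be unstable near the exceptional set. Necessity refers to a guarantee that holds for all cardinalities and all rich state spaces. A graph that fails the criterion may still be identified for particular state spaces, or with the help of measurements taken after the outcome. We do not characterize those cases.

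## Appendix A. Two lemmas

Assume the witness criterion and rich variables, and fix a node $t$. Write

$$X=\mathrm{pa}(t),\qquad D_l=\mathrm{ch}(l)\cap\{1,\dots,t-1\},\qquad \Lambda=\{l\in L(t):D_l\ne\emptyset\}.$$

For $\Lambda'\subseteq\Lambda$, let $R_{\Lambda'}(v)$ be the vector with entries $P(v_{<t},U_{\Lambda'}=b)$. The criterion has two consequences.

* **(W1)** Each $l\in\Lambda$ has some $j\in D_l$ with $F_j\not\subseteq X$.
* **(W2)** If $\{i\}\subsetneq D_l$, then some $j\in D_l$ has $F_j\not\subseteq F_i$.

For (W2), take a member of $D_l$ later than $i$ if there is one. Otherwise apply (W1) at node $i$.

Call a nonempty $D\subseteq\{1,\dots,t-1\}$ *admissible* in the following cases:

* $|D|\ge3$ and $t$ does not cover every member;
* $|D|=2$ and $t$ covers neither member;
* $D=\{i\}$, $i\notin X$, and each $l\in\Lambda$ with $\{i\}\subsetneq D_l$ has some $j\in D_l$ with $F_j\not\subseteq X$ and $F_j\not\subseteq F_i$.

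Every $D_l$ with $l\in\Lambda$ is admissible. In the singleton case, use clause 4 for supersets of size at least three, and clause 2 with (W2) for supersets of size two.

Order the nonempty subsets of $\{1,\dots,t-1\}$ by increasing minimum, then by decreasing size, breaking ties arbitrarily. Proper supersets come earlier. Given $D$, define

$$\Lambda_0=\{l\in\Lambda:D_l\text{ precedes }D\},\quad \Gamma=\{l\in\Lambda:D_l=D\},\quad \Lambda_D=\{l\in\Lambda:D\subseteq D_l\},$$

$$i=\min D,\qquad K=\bigcap_{j\in D}\mathrm{pa}(j),\qquad I=\{l:D\subseteq D_l,\ |D_l|\ge2\}.$$

Let $J=\{l:D_l=D\}$ if $|D|=2$, and $J=\emptyset$ otherwise. Note that $\Lambda_D\subseteq\Lambda_0\cup\Gamma$.

### A.1 A linear system

Consider the equations, one for each $v_{<t}$ and each value $b$ of $U_{\Lambda_0}$,

$$\sum_{u:\,u_{\Lambda_0}=b}\pi(u)\,q(v,u)\prod_{j<t,\ j\ne i}p_j=\sum_u\pi(u)\,c(v_X,b,u_\Lambda)\prod_{j<t}p_j. \tag{2}$$

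The unknown $c$ is arbitrary. If $|D|=1$, the unknown $q$ is any function of $(v_{F_i},u_I)$. If $|D|\ge2$, it has the form

$$q=\sum_{u'}\alpha(v_K,u_I,u')\,p_i[u'],$$

where $\alpha$ is unknown and $p_i[u']$ is $p_i$ with $u_J$ replaced by $u'$.

Every function $\gamma(v_{K\cap X},u_{\Lambda_D})$ gives a solution:

$$c=\mathbb 1\{u_{\Lambda_0}=b\}\,\gamma,\qquad
\begin{cases}\alpha=\mathbb 1\{u'=u_J\}\,\gamma,&|D|\ge2,\\[2pt]
q=\sum_{u_{L(i)\setminus I}}\pi(u_{L(i)\setminus I})\,\gamma\,p_i,&|D|=1.\end{cases} \tag{3}$$

**Lemma 4.** *Let $D$ be admissible. Generically, every solution of (2) on the test points has the form (3). Moreover, for each test value $v_X$, the entries of $R_\Lambda$ are linearly independent functions of the remaining coordinates.*

*Proof.* It suffices to prove this on every grid with $N$ points per variable. Indeed, $c$ determines $\gamma$, and any two test configurations lie in a common grid.

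Write $z=\alpha$ and $H=K$ if $|D|\ge2$. Write $z=q$ and $H=F_i$ if $|D|=1$. In both cases $H\cap X=K\cap X$. On a grid, (2) is a linear system $\mathsf Az=\mathsf Bc$ with coefficients polynomial in the parameters. The solutions (3) always exist, and their dimension does not depend on the parameters.

We construct one parameter value at which $\mathsf B$ is injective and there are no other solutions. Suitable minors are then nonzero polynomials, which proves both claims. Since we are only evaluating polynomials, the mechanisms at this point need not be positive or normalized.

*Channels.* Identify the $N$ values of each variable with $(\mathbb Z_{2k}^2)^{2d}$, and call the $2d$ factors channels. Assign a separate channel to each $l\in L(i)\cup\Lambda$. Assign unused channels to dummy variables with one state and no children. Take uniform priors and

$$p_j=\prod_l f_{l,j}(v^l_{F_j},u_l),$$

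where $v^l$ denotes channel $l$ and $f_{l,j}=1$ unless specified below.

Then $\mathsf A=\bigotimes_l\mathsf A_l$ and $\mathsf B=\bigotimes_l\mathsf B_l$. If all the factors are injective, the solution space is isomorphic to

$$\operatorname{im}\mathsf A\cap\operatorname{im}\mathsf B=\bigotimes_l(\operatorname{im}\mathsf A_l\cap\operatorname{im}\mathsf B_l).$$

So it suffices to show, in each channel, that every solution has the form (3) and that $z$ and $c$ determine each other. We drop the channel superscript and the uniform prior. Except in case 5, we use only one of the channel's two coordinates.

*Two devices.* A *probe* is a map $\phi:\mathbb Z_{2k}\to\mathbb R^{k_l}$ whose image consists of the basis vectors and the all-ones vector. A matrix with all of these as eigenvectors is scalar.

Suppose $F_j\not\subseteq H$ and $F_j\not\subseteq X$. A *separator* at $j$ is a map $\sigma(v_{F_j})\in\mathbb R^{k_l}$ such that

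$$\langle\beta(v_H)-c(v_X),\sigma(v_{F_j})\rangle\equiv0\quad\Longrightarrow\quad\beta(v_H)\equiv c(v_X).$$

To build one, choose $r\in F_j\setminus H$ and $s\in F_j\setminus X$. If $r=s$, take $\sigma=\phi(v_r)$. Otherwise take $\sigma=e_a$, where

$$a=\min\{k_l,\ 1+\lfloor((v_r-v_s)\bmod 2k)/2\rfloor\}.$$

The pairs $(v_r,v_s)$ with a given $a$ contain a Hamiltonian cycle of the complete bipartite graph. With the other coordinates fixed, the hypothesis says $\beta_a(v_s)=c_a(v_r)$ along this cycle. Hence the equality holds for all pairs.

*The six cases.*

1. **$l\notin I\cup\Lambda$.** The equation is $z(v_H)=c(v_X)$. Both sides are functions of $v_{K\cap X}$.

2. **$l\in\Lambda_0\setminus I$.** By (W1), choose $j\in D_l$ and $r\in F_j\setminus X$. If $|D|=1$, then $j\ne i$. Set $f_{l,j}=\phi(v_r)$. Viewing $c$ as a matrix, the equation is $z(v_H)\phi(v_r)=c(v_X)\phi(v_r)$. Thus $c$ is scalar and equals $z$.

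3. **$|D|=1$ and $l\in\Gamma$.** Set $f_{l,i}=\phi(v_i)$. The equation is $z(v_{F_i})=\langle c(v_X),\phi(v_i)\rangle$. Since $i\notin X$, the function $z$ determines $c$, which therefore depends only on $v_{K\cap X}$.

4. **$|D|=1$ and $l\in I\setminus\Lambda$.** By (W2), choose $j\in D_l$ and $r\in F_j\setminus F_i$. Set $f_{l,i}=\phi(v_i)$ and $f_{l,j}=\phi(v_r)$. The equation is
$$\langle z(v_{F_i}),\phi(v_r)\rangle=c(v_X)\langle\phi(v_i),\phi(v_r)\rangle.$$
Fix all coordinates except $v_i$ and $v_r$. Form the matrix whose $a$th row is $z$ at a point with $\phi(v_i)=e_a$. Every $\phi(v_r)$ is an eigenvector, with eigenvalue $c$. So the matrix is scalar, $c$ does not depend on $v_r$, and $z=c\,\phi(v_i)$. Hence $c$ depends only on $v_{K\cap X}$.

5. **$l\in J$.** Write $D=\{i,j\}$. Neither $F_i$ nor $F_j$ is contained in $K$ or in $X$. Take separators $f_{l,i}=\sigma$ and $f_{l,j}=\sigma'$ on the two coordinates of the channel. The equation is
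$$\sum_{u,u'}\big[\alpha(v_K,u,u')-\mathbb 1\{u=u'\}c(v_X,u)\big]\sigma_{u'}\sigma'_u=0,$$
where $c$ is free of $u$ if $l\notin\Lambda$. Applying the separator property in each coordinate in turn shows that the bracket vanishes.

6. **All other $l$.** We claim that some $j\in D_l$ has $F_j\not\subseteq H$ and $F_j\not\subseteq X$.
   * If $|D|\ge2$ and $l\in I$, take a member of $D$ not covered by $t$. It does not belong to $K$.
   * If $|D|=1$ and $l\in I\cap\Lambda$, use admissibility.
   * Otherwise $l\in\Lambda$ and $D_l$ comes after $D$. All its members are at least $i$, and exceed $i$ if $|D|=1$. None belongs to $H$, so (W1) supplies $j$.

   Let $f_{l,j}$ be a separator. It gives $c=z\,\mathbb 1\{u=b\}$ if $l\in\Lambda_0$, and $c=z$ otherwise.

In every case the solutions have the form (3), and $z$ and $c$ determine each other. ∎

### A.2 The tensor of hidden variables

The *legs* of $l$ are the members of $D_l$, together with $t$ if $l\in\Lambda_0$. Call $l$ *live* if it has at least two legs. For $j\le t$, let $u_{(j)}$ collect the live variables with leg $j$. Let $E_j$ be the real vector space with a basis indexed by the values of $u_{(j)}$. Define

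$$T=\sum_u\pi(u)\,e_{u_{(1)}}\otimes\cdots\otimes e_{u_{(t)}}.$$

In each term, the other factors determine $u_{(j)}$. So $T$ has full rank in each factor $E_j$.

**Lemma 5.** *Let $|D|\ge2$, and suppose no variable with $D_l=D$ belongs to $\Lambda_0$. Suppose that, for every $j\in D$, a tensor $T'$ equals $M_jT$ for some linear map $M_j$ acting on $E_j$ alone. Then, for a unique function $\alpha$,*

$$T'=\sum_{u,u'}\pi(u)\,\alpha(u_I,u')\;e_{u_{(1)}}\otimes\cdots\otimes e_{u_{(i)}[u']}\otimes\cdots\otimes e_{u_{(t)}},$$

*where $u_{(i)}[u']$ is $u_{(i)}$ with $u_J$ replaced by $u'$.*

*Proof.* Regroup $T$ as $\bigotimes_lT_l$ over the live variables, where $T_l=\sum_a\pi_l(a)e_a\otimes\cdots\otimes e_a$. The set of all $M_jT$ is $\bigotimes_lW_{l,j}$. Here $W_{l,j}=\mathbb RT_l$ if $j$ is not a leg of $l$. Otherwise $W_{l,j}$ is spanned by the basis tensors whose entries at all legs other than $j$ agree.

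Thus $T'\in\bigotimes_l\bigcap_{j\in D}W_{l,j}$. For $l\notin I$ the intersection is $\mathbb RT_l$. For $l\in I\setminus J$ there are at least three legs, so the intersection consists of diagonal tensors. For $l\in J$ it is unrestricted. This is the stated form. ∎

## Appendix B. Proof of sufficiency in Theorem 2 and of Theorem 3

The regularity conditions are the following, for every $t$.

* **(R1)** For each test value of its observed parents, the functions $p_t(\cdot\mid v_{\mathrm{pa}(t)},u_{L(t)})$ are linearly independent as $u_{L(t)}$ varies.
* **(R2)** The conclusions of Lemma 4 hold for every admissible $D$.
* **(R3)** If all variables are continuous and $j\in\mathrm{pa}(t)$, the kernel $(v_j,v_t)\mapsto P(v_{\le t})$ has infinite rank when the other coordinates are fixed at test points.

All three hold generically. For (R1), use $N\ge k^d$. For (R3), a minor of any size is a nonzero polynomial: on a grid, make $p_t$ an identity matrix in $(v_j,v_t)$ and set the other mechanisms to one.

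Take a regular model and a second model, marked by tildes, that fits the same data. For Theorem 2, the second model has the same graph and cardinalities. For Theorem 3, it is regular. In that case the observed arrows agree by (R3), since the kernel has finite rank whenever $j\notin\mathrm{pa}(t)$. We work on test points throughout.

For $j<t$, regard $p_j$ as a vector in $E_j$ by averaging over its hidden parents that are not live. Contracting $T$ with $p_1,\dots,p_{t-1}$ gives $R_{\Lambda_0}$. Call the models *aligned* if there are invertible maps $g_j(v_{\mathrm{pa}(j)}):\tilde E_j\to E_j$ such that

$$(g_1\otimes\cdots\otimes g_t)\tilde T=T,\qquad g_j^\top\mathbf 1=\mathbf 1\ \ (j\le t),\qquad \tilde p_j=g_j^\top p_j\ \ (j<t). \tag{4}$$

This relation is symmetric and holds trivially at $t=1$. We preserve it while increasing $t$ and, for each $t$, running through the sets $D$ in order. The steps at node $t$ use only the law of $V_{\le t}$.

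**Step 1: the spans agree.** Fix $v_X$. As $v_t$ varies, the functions $P(v_{<t},v_t)$ span the same space as the entries of $R_\Lambda$, by (R1). Those entries are independent by (R2), or trivially if $\Lambda=\emptyset$. The same functions lie in the span of the entries of $\tilde R_{\tilde\Lambda}$. So the two spans coincide, and the entries of $\tilde R_{\tilde\Lambda}$ are independent. This follows by counting for Theorem 2, and by symmetry for Theorem 3.

**Step 2: adding the arrows from $\Gamma$.** Suppose (4) holds just before $D$, and $\Gamma$ or $\tilde\Gamma$ is nonempty. We will show that $U_\Gamma$ and $\tilde U_{\tilde\Gamma}$ have equally many states, and restore (4).

The set $D$ is admissible for both models. This needs comment only for Theorem 3. Admissibility depends on the observed arrows and on which proper supersets of $D$ occur as some $D_l$ with $l\in\Lambda$. Those supersets have already been processed. Their state counts agree and all $k_l\ge2$, so each occurs in both models or in neither.

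A superscript $+$ denotes an object after $\Gamma$ has been added to $\Lambda_0$; in particular $R^+=R_{\Lambda_0\cup\Gamma}$. For each value $w$ of $\tilde U_{\tilde\Gamma}$, put

$$\rho_w=g_t\,\tilde R^+(\cdot,w).$$

By Step 1, $\rho_w$ equals the right side of (2) for some $c_w$. We show that it also equals a left side.

*Case $|D|\ge2$.* Let $\tilde T_w$ be the part of $\tilde T$ on which $\tilde U_{\tilde\Gamma}=w$. For each $j\in D$, it equals $\Pi_j\tilde T$ for a coordinate projection $\Pi_j$ on $\tilde E_j$. Hence

$$T_w:=(g_1\otimes\cdots\otimes g_t)\tilde T_w=(g_j\Pi_jg_j^{-1})\,T\qquad(j\in D).$$

For each $j\in D$, this depends only on $v_{\mathrm{pa}(j)}$. So it depends only on $v_K$. Apply Lemma 5 and contract with $p_1,\dots,p_{t-1}$. This writes $\rho_w$ as the left side of (2).

*Case $D=\{i\}$.* By (4), $\rho_w$ is the left side of (2) with

$$q_w=\tilde\pi(w)\,g_i^{-\top}\,\tilde p_i^+(\cdot,w).$$

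In both cases, (R2) gives functions $\gamma_w$ as in (3). Since $\Lambda_D\subseteq\Lambda_0\cup\Gamma$, they define a linear map

$$Q(v_X):\ e_b\otimes e_{w'}\longmapsto\sum_w\gamma_w(b,w')\,e_b\otimes e_w,$$

where $w'$ is a value of $U_\Gamma$. It satisfies $(g_t\otimes\mathrm{Id})\tilde R^+=QR^+$.

The entries of $\tilde R^+$ are independent, so $Q$ has independent rows. Thus $\tilde U_{\tilde\Gamma}$ has at most as many states as $U_\Gamma$. Equality holds by hypothesis or by symmetry, and $Q$ is invertible. Set

$$g_t^+=Q^{-1}(g_t\otimes\mathrm{Id}).$$

Then $g_t^+\tilde R^+=R^+$. The entries of both $R^+$ and $\tilde R^+$ sum to $P(v_{<t})$, so independence gives $(g_t^+)^\top\mathbf 1=\mathbf 1$.

If $|D|\ge2$, formula (3) says that $\sum_wT_w\otimes e_w=QT^+$, with $Q$ acting on the last factor. So (4) holds with the other maps unchanged.

If $D=\{i\}$, we must also extend $g_i$. For a value $a$ of $u_I$, define

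$$h:\ e_a\otimes e_w\longmapsto\frac1{\tilde\pi(w)}\sum_{w'}\pi(w')\,\gamma_w(a,w')\,e_a\otimes e_{w'},\qquad g_i^+=h\,(g_i\otimes\mathrm{Id}).$$

This is well defined because $\Lambda_D=(\Lambda_0\cap I)\cup\Gamma$. It depends only on $v_{\mathrm{pa}(i)}$.

The formula for $q_w$ in (3) gives $\tilde p_i^+=(g_i^+)^\top p_i^+$. Extend this identity to all $v_i$ by continuity and integrate over $v_i$. The result is $(g_i^+)^\top\mathbf 1=\mathbf 1$.

Next, $\tilde T^+=\tilde T\otimes\sum_w\tilde\pi(w)e_w\otimes e_w$, with the new factors at $i$ and $t$. The old maps turn $\tilde T$ into $T$. Applying $h$ then gives $QT^+$, because the copies of $u_{\Lambda_0\cap I}$ at $i$ and $t$ agree in $T$. This proves the first identity in (4). The square matrix $g_i^+$ is invertible because $T^+$ has full rank in factor $i$.

**Step 3: finishing node $t$.** When $\Lambda_0=\Lambda$, we have $g_t\tilde R_{\tilde\Lambda}=R_\Lambda$. Therefore

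$$\langle R_\Lambda,p_t\rangle=P(v_{\le t})=\langle R_\Lambda,g_t^{-\top}\tilde p_t\rangle.$$

Fix $v_{F_t}$ and use independence to get $\tilde p_t=g_t^\top p_t$. This is alignment at node $t+1$ with $\Lambda_0=\emptyset$.

**Step 4: conclusions.** An intervention distribution of $V_{\le t}$ is the contraction of $T$ with $\mathbf 1$ at the intervened nodes and $p_j$ at the others. By alignment, it is the same in both models at test points. By continuity, it is the same everywhere. This proves sufficiency in Theorem 2 and the third claim of Theorem 3.

Step 2 also shows that the models share the numbers

$$\kappa(D,t)=\prod\{k_l:\mathrm{ch}(l)\cap\{1,\dots,t\}=D\cup\{t\}\}.$$

For $|C|\ge2$ and $t=\max C$,

$$\prod_{l:\mathrm{ch}(l)=C}k_l=\frac{\kappa(C\setminus\{t\},t)}{\prod_{t'>t}\kappa(C,t')}.$$

This proves the second claim of Theorem 3. ∎

## Appendix C. Proof of necessity in Theorem 2

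Suppose a clause fails at $t$. Make the offending variable $U$ binary, and likewise the second variable in clause 4. Give all other hidden variables one state. Superscripts denote the value of $U$, and $\pi_0,\pi_1$ are its prior probabilities.

In each case we preserve $P(v_{\le t})$ and change an intervention distribution. Positivity holds for small $\varepsilon\neq0$. We twice use the identity

$$x_0y_0+x_1y_1=(x_0+sx_1)\,y_0+(1-s)x_1\cdot\frac{y_1-sy_0}{1-s}. \tag{5}$$

**Clause 1.** Here $D=\{i\}$ and $i\in\mathrm{pa}(t)$. Give $V_i$ more values than its parents have configurations. Then some nonzero $\eta(v_i)$ satisfies $\sum_{v_i}\eta\,p_i^1=0$ for all parent values. Apply (5) with $x_u=\pi_up_i^u$, $y_u=p_t^u$ and $s=\varepsilon\eta(v_i)$. The new factors define normalized mechanisms with the same prior. The distribution $P(v_t\mid\mathrm{do}(v_{<t}))=\sum_u\pi_up_t^u$ changes by

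$$\pi_1\,\frac{s}{1-s}\,(p_t^1-p_t^0).$$

**Clause 2.** Here $D=\{i,j\}$ and $t$ covers $i$. Apply (5) with $x_u=\pi_up_i^up_t^u$, $y_u=p_j^u$ and $s=\varepsilon$. Factor $x_0+\varepsilon x_1$ using

$$\tilde\pi_0=\pi_0+\varepsilon\pi_1,\qquad \tilde p_i^0=\frac{\pi_0p_i^0+\varepsilon\pi_1p_i^1}{\tilde\pi_0},\qquad \tilde p_t^0=\frac{x_0+\varepsilon x_1}{\tilde\pi_0\tilde p_i^0}.$$

The last expression is a valid mechanism because $F_i\subseteq\mathrm{pa}(t)$. The same intervention distribution changes by

$$\varepsilon\pi_1\,(p_i^1/\tilde p_i^0-1)\,(p_t^1-p_t^0).$$

**Clause 3.** Here $\lambda_u=\prod_{j\in D}p_j^u$ is a function of $v_{\mathrm{pa}(t)}$. Choose a nonzero $\eta(v_t)$ with sum zero. Add $\varepsilon\eta(-1)^u/(\pi_u\lambda_u)$ to $p_t^u$. The two changes cancel in the observed law. The intervention distribution changes by $\varepsilon\eta\,(1/\lambda_0-1/\lambda_1)$.

**Clause 4.** Split $D\setminus\{i\}$ into nodes covered by $i$ and nodes covered by $t$. Let $\lambda_u$ and $\mu_u$ be the respective products of their mechanisms. Let $\xi$ be the second hidden variable, standardized to mean zero and variance one. Write $p_j^u=\bar p_j^u+\xi\,\delta_j^u$ for $j=i,t$. Apart from unaffected factors, the observed law is

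$$\sum_u\pi_u\lambda_u\mu_u\,(\bar p_i^u\bar p_t^u+\delta_i^u\delta_t^u).$$

Both this sum and normalization are preserved by

$$\tilde\delta_i^0=\delta_i^0+\varepsilon\frac{\lambda_1}{\lambda_0}\delta_i^1,\qquad \tilde\delta_t^1=\delta_t^1-\varepsilon\frac{\pi_0\mu_0}{\pi_1\mu_1}\delta_t^0.$$

The law of $(V_i,V_t)$ under intervention on all other nodes changes by

$$\varepsilon\pi_0\,\delta_i^1\delta_t^0\,(\lambda_1/\lambda_0-\mu_0/\mu_1).$$

Each of the four changes is nonzero for generic parameters. In the last case this uses $D\setminus\{i\}\ne\emptyset$. ∎

## Appendix D. Proof of Theorem 1

**Sufficiency.** Let $\mathcal N$ be the null causes, $\mathcal B$ the causes in exposed clusters, and $\mathcal G$ the other active causes. The graph on the causes alone satisfies Assumption 2. So Appendix B aligns the cause mechanisms of any fitting model with the true ones, using constant maps $g_j$. We use this alignment at $t=m+1$ with $\Lambda_0=\emptyset$.

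Call a live anchored variable *readable* unless its set of causes is the two-element set of causes of some confounder. Every hidden parent of a cause in $\mathcal G$ is either readable or a cause covariate whose children all lie in $\mathcal G$.

Expand $\tilde P(a,y)$ over the values of the second model's confounders. Fixing an unanchored confounder changes only the vector contracted at one of its causes, which lies in $\mathcal B$. An anchored confounder has at least two causes, by Assumption 1. Fixing it is a projection, which we place at a null cause $j$. Alignment transports that projection to a map $M$ on $E_j$.

As in Step 2, Lemma 5 applies to $MT$. The variables in $J$ are not readable, so all copies of each readable variable agree on the support of $MT$. Since the other factors of $T$ determine $u_{(j)}$, the map $M$ preserves the readable coordinates.

Now sum out the covariates confined to $\mathcal G$. We obtain

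$$\tilde P(a,y)=\sum_b\Big[\prod_{j\in\mathcal N}p_j(a_j)_{b_j}\Big]\,\lambda(a_{\mathcal G},b)\,\tilde H(b,a_{\mathcal G\cup\mathcal B},y). \tag{6}$$

Here $b$ runs over the basis indices of $\bigotimes_{j\in\mathcal N}E_j$ in which the copies of each readable variable agree. The factor $\lambda>0$ is the true density of $A_{\mathcal G}$ given those readable values. The true model has the same expansion with some function $H$.

The bracketed products are linearly independent by (R1). Hence $H=\tilde H$. An intervention on $\mathcal C\subseteq\mathcal N\cup\mathcal G$ replaces $p_j$ by $\mathbf 1$ for $j\in\mathcal C$ in both expansions, since $g_j^\top\mathbf 1=\mathbf 1$. It leaves $H$ and $\tilde H$ unchanged. So the intervention distributions agree.

**Selection.** The second model's selection probability is a linear combination of products of projections, for anchored variables with at least three causes. Lemma 5 applies with $J=\emptyset$. So these projections become multiplications by functions of readable variables.

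Selection therefore multiplies $H$ and $\tilde H$ by functions $s>0$ and $\tilde s$ of the readable values. Equality of the selected laws gives $\tilde s\tilde H=\nu sH$ for a constant $\nu>0$. Equality of $P(a)$ gives $\int\tilde H\,dy=\int H\,dy$. For any given readable values, this integral is positive for some $b$. Hence $\tilde s=\nu s$, and again $H=\tilde H$.

**Necessity.** Take a shortest chain of joined causes $i_0,\dots,i_r$ such that $i_0\in\mathcal C$ and $i_r$ has a confounder $U$ that exposes the cluster. By minimality, the variables $W_1,\dots,W_r$ joining consecutive causes are distinct unanchored cause covariates. Make them and $W_{r+1}:=U$ binary. Give all other hidden variables one state.

Let $\lambda_u(a)$ be the density of the active causes given $U=u$. Let $\lambda_u^{\mathcal C}(a)$ be the same expression with the mechanisms in $\mathcal C$ removed.

Generically, $\lambda_1/\lambda_0$ depends on $a_{i_0}$. To check the relevant polynomial, take $p_{i_s}=\mathbb 1\{W_s=W_{s+1}\}$ on a grid for $1\le s\le r$. Let $p_{i_0}$ depend arbitrarily on $(a_{i_0},W_1)$, and set the other mechanisms to one. Then $\lambda_u$ is proportional to $p_{i_0}(a_{i_0}\mid W_1=u)$.

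Since $\lambda_u^{\mathcal C}$ does not depend on $a_{i_0}$, the function

$$\psi=\lambda_0^{\mathcal C}/\lambda_0-\lambda_1^{\mathcal C}/\lambda_1$$

is not identically zero. Choose a nonzero continuous $\eta(y)$ with integral zero. The integrals below are over the active causes outside $\mathcal C$.

If $U$ is unanchored, add $\varepsilon\eta\psi(-1)^u/(\pi_u\lambda_u)$ to $p_Y^u$. The observed law is unchanged, and the target changes by $\varepsilon\eta\int\psi^2$.

Otherwise the causes of $U$ are $i_r$ and a null cause $j$. Apply (5) with $x_u=\pi_u\lambda_up_Y^u$, $y_u=p_j^u$ and $s=\varepsilon$. Define $\tilde\pi_0$ and $\tilde p_{i_r}^0$ as in clause 2 of Appendix C, and set

$$\tilde p_Y^0=\frac{x_0+\varepsilon x_1}{\pi_0\lambda_0+\varepsilon\pi_1\lambda_1}.$$

The observed law is unchanged because $\lambda_u$ is linear in $p_{i_r}^u$. The derivative of the target at $\varepsilon=0$ is

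$$\pi_1\int\lambda_1\,\psi\,(p_Y^1-p_Y^0).$$

It is not identically zero when $p_Y^1-p_Y^0$ is a small nonzero multiple of $\eta\psi$. ∎
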